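\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{center}
{\Large \textbf{Minimax prediction beyond the grid in the spatial functional linear regression model: faces, edges and corners}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} A scalar response depends linearly on a curve, and both are observed on a cubic grid in $\Z^d$, $d\ge2$. We find the minimax prediction risk, up to constants, at every lattice site beyond the grid. The curves are fully observed, bounded and stationary, with $\alpha_{1,\infty}(u)=O(u^{-\theta})$ for some $\theta>d$ and polynomially decaying covariance eigenvalues. The slope has Sobolev smoothness $m\ge2$, and the noise has short-range correlations and is independent of the curves. The rate depends on the direction of the site as well as on its distance: faces, edges and corners have different exponents, and each has its own threshold in $\theta$ for recovering the rate of independent data. One combination of two smoothing splines is optimal at all these sites. A single spline with a deterministic penalty is not optimal at a corner, for a range of $\theta$.

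\section{Introduction}

\noindent We study the model
\begin{equation}\label{model}
Y_x=\beta_0+\int_0^1\beta(t)X_x(t)\,dt+\epsilon_x,\qquad x\in\Z^d,
\end{equation}
in which $(X_x)$ is a stationary field of curves and $(\epsilon_x)$ is a centered noise. The pairs $(X_x,Y_x)$ are observed on the grid $\I=\{1,\dots,n\}^d$, which has $N=n^d$ sites. Given the curve at a non-visited site $i_0$, we want to predict $Y^*_{i_0}=\beta_0+\langle\beta,X_{i_0}\rangle$.

For independent data the optimal squared error is of order $N^{-b/(b+1)}$. Here $b=2m+2q+1$, where $m$ and $q$ measure the regularity of the slope and of the curves (Crambes, Kneip and Sarda \cite{CKS}; see also \cite{CY}). Bouka, Dabo-Niang and Nkiet \cite{BDN} studied the smoothing spline of \cite{CKS} under the condition $\alpha_{1,\infty}(u)=O(u^{-\theta})$, $\theta>d$. They obtained a prediction error $O_p(N^{-1/(b+1)})$ at sites whose distance from the grid is at least $\lfloor N^{2/\theta}\rfloor$. This leaves open how much spatial dependence really costs, and how the cost varies with the site.

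Rates for regression on mixing sequences are given in \cite{BZ,DM,SL,ZTPM}. These works measure the error under the marginal law of the covariate, so the position of the new observation plays no role. The distinction between an independent test point and the next term of a sequence appears in the study of unseen symbols \cite{PMT,NMP} and of Markov chain prediction \cite{HJW}. We know of no earlier site-by-site minimax result for (\ref{model}).

Put $L=N^{1/(\theta+d)}$. Under the assumptions of Section 3 (in particular bounded curves, $d\ge2$, $m\ge2$ and $\theta>d$), we determine the minimax risk at every $i_0\notin\I$. At distance $h$ from the central part of a face of codimension $c$, it is of order
\begin{equation}\label{headline}
N^{-b/(b+1)}+N^{-\theta/(\theta+d)}\,\min\Big(1,\frac hL\Big)^{\theta/(c\theta+d-1)}.
\end{equation}
The factor $N^{-\theta/(\theta+d)}$ comes from the familiar balance between block size and mixing error. The main point is the last factor. It describes a boundary layer of width $L$ in which prediction is easier than far away, and easier opposite a face than opposite a corner. At every site beyond the grid our rate is $o(N^{-1/2})$, whereas the exponent $1/(b+1)$ of \cite{BDN} is below $1/6$.

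Section 2 defines the estimator. Section 3 contains the assumptions and the results, and Section 4 works out a planar example. All proofs are in Section 5.

\section{Smoothing splines estimation of the slope function}

\noindent The curves are fully observed and satisfy $\|X_x\|\le M$. In $\mathcal H=\R\oplus L^2([0,1])$ put
\[
\xi_x=(1+M^2)^{-1/2}(1,X_x),\qquad \gamma=(1+M^2)^{1/2}(\beta_0,\beta).
\]
Then $\|\xi_x\|\le1$ and $Y_x=\langle\gamma,\xi_x\rangle+\epsilon_x$. Write $\|(u_0,u)\|_m^2=u_0^2+\|u\|^2+\|u^{(m)}\|^2$. For a finite set of sites $A$ and $\lambda>0$, the smoothing spline is
\[
\widehat\gamma_{A,\lambda}=\arg\min_{\gamma'}\ \sum_{x\in A}\big(Y_x-\langle\gamma',\xi_x\rangle\big)^2+\lambda\|\gamma'\|_m^2 .
\]
This is the estimator of \cite{CKS,BDN} for fully observed curves, with $\lambda=|A|\rho$, except that we use an equivalent Sobolev norm and also penalize the intercept.

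The usual penalty is $\lambda_N=N^{1/(b+1)}$. It nearly ignores a feature of the curves that has been seen at fewer than $\lambda_N$ sites, although those sites may be next to $i_0$. We therefore split the new curve into a familiar part and an unfamiliar part. Let
\[
\Xi_A=\sum_{x\in A}\xi_x\otimes\xi_x,\qquad S_{A,\kappa}=\kappa(\kappa+\Xi_A)^{-1}.
\]
The operator $S_{A,\kappa}$ retains the directions that are poorly represented in $A$. Let $W=\{0,\dots,\lfloor n/8\rfloor-1\}^d$ and $o=(\lceil n/2\rceil,\dots,\lceil n/2\rceil)$. For $x\in W$ put $F_x=o-x+W\subset\I$. Our estimator is
\begin{equation}\label{est}
\widetilde\gamma_\kappa=\frac1{|W|}\sum_{x\in W}\Big[(I-S_{F_x,\kappa})\,\widehat\gamma_{F_x,\lambda_N}+S_{F_x,\kappa}\,\widehat\gamma_{\I,1}\Big],
\end{equation}
and the prediction is $\langle\widetilde\gamma_\kappa,\xi_{i_0}\rangle$. The estimator does not depend on $i_0$.

\section{Assumptions and main results}

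\subsection{Assumptions}

\noindent Throughout, $d\ge2$ and $m\ge2$ are integers, $q>0$, and distances in $\Z^d$ are measured in the maximum norm. The constants $R,M,C_0,\sigma,C_\alpha$ are positive and fixed.

\begin{assumption}\label{A1}
$\|(\beta_0,\beta)\|_m\le R$.
\end{assumption}

\begin{assumption}\label{A2}
The field $(X_x)$ is strictly stationary and $\|X_x\|\le M$ almost surely.
\end{assumption}

\begin{assumption}\label{A3}
For each integer $r\ge1$, some subspace $\mathcal L_r$ of $L^2([0,1])$ of dimension $r$ satisfies $\E\inf_{f\in\mathcal L_r}\|X_0-f\|^2\le C_0r^{-2q}$.
\end{assumption}

\begin{assumption}\label{A4}
The noise is centered and independent of the curves, and $\E(\sum c_x\epsilon_x)^2\le\sigma^2\sum c_x^2$ for every finitely supported real family $(c_x)$.
\end{assumption}

\noindent Let $\alpha_{1,\infty}(u)$ be the supremum of $|\p(A\cap B)-\p(A)\p(B)|$ over $A\in\sigma(X_0)$ and $B\in\sigma(X_y:|y|\ge u)$.

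\begin{assumption}\label{A5}
For a fixed $\theta>d$ and all $u\ge1$, $\alpha_{1,\infty}(u)\le C_\alpha u^{-\theta}$.
\end{assumption}

\noindent For $d,m\ge2$, the hypotheses of \cite{BDN} imply these assumptions with suitable constants. In particular, a bounded noise with mixing exponent $\theta>d$ has summable covariances and so satisfies Assumption \ref{A4}. We do not use the separable covariance or the variance condition on products of scores imposed in \cite{BDN}.

\subsection{The results}

\noindent Let
\[
\mathcal R_n(i_0)=\inf_{\widehat Y}\ \sup\ \E(\widehat Y-Y^*_{i_0})^2 .
\]
The infimum is over all functions of $X_{i_0}$ and $(X_x,Y_x)_{x\in\I\setminus\{i_0\}}$. The supremum is over all models satisfying Assumptions \ref{A1}--\ref{A5}. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d$ and on the parameters in the assumptions. All statements hold for $n\ge n_0$, where $n_0$ depends on the same quantities. Put $r_N=N^{-b/(b+1)}=\lambda_N/N$.

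The position of $i_0$ is described by its signed depths
\[
a_k=\min(i_{0,k}-1,\ n-i_{0,k}),\qquad k=1,\dots,d.
\]
If $i_0\notin\I$, its distance to the grid is $h=\max_k(-a_k)\ge1$. Set $\tau(i_0)=1$ when $h\ge L$. When $h<L$, let $\tau(i_0)$ be the unique root in $(0,1)$ of
\begin{equation}\label{tau}
\tau^{(d-1)/\theta}\prod_{k=1}^d\max\Big(\tau,\frac{a_k}n\Big)=\frac hL .
\end{equation}

\begin{thm}\label{T1}
Under Assumptions \ref{A1}--\ref{A5}, uniformly over $i_0\in\Z^d\setminus\I$,
\[
\mathcal R_n(i_0)\asymp N^{-b/(b+1)}+\tau(i_0)\,N^{-\theta/(\theta+d)} .
\]
The estimator (\ref{est}) with $\kappa=L^d\log N$ attains this rate at all these sites. If $q<m-1$, so does the choice $\kappa=\sqrt N$, which does not involve $\theta$.
\end{thm}

\noindent The condition $q<m-1$ holds throughout the range $q\in(0,1)$ considered in \cite{BDN}. Solving (\ref{tau}) gives the following consequence.

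\begin{cor}\label{C1}
Let Assumptions \ref{A1}--\ref{A5} hold, and fix $\eta>0$. Suppose that $i_0\notin\I$, that $c$ of its depths are nonpositive, and that the others are at least $\eta n$. Then $\mathcal R_n(i_0)$ has the order (\ref{headline}), with constants depending also on $\eta$. For $h=1$, this order is $r_N$ if and only if
\[
\frac{\theta}{\theta+d}\Big(1+\frac1{c\theta+d-1}\Big)\ge\frac b{b+1},
\]
which for $c=1$ means $\theta\ge(d-1)b$. For $h\ge L$, it is $r_N$ if and only if $\theta\ge db$.
\end{cor}

\noindent For comparison, a missing site of the grid itself needs no mixing at all, provided that it is away from the edges. It may even lie on a face.

\begin{thm}\label{T2}
Fix $\eta\in(0,1/2)$. Let $i_0\in\I$ satisfy $a_k\ge\eta n$ for all but at most one $k$. Then $\mathcal R_n(i_0)\asymp r_N$, with constants and $n_0$ depending also on $\eta$. This remains true if Assumption \ref{A5} is dropped.
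\end{thm}

\noindent The last result shows that retuning a single spline cannot replace (\ref{est}).

\begin{thm}\label{T3}
Let $i_0=(0,\dots,0)$ and $d<\theta<db$. There is $\varepsilon>0$ such that, for every deterministic $\lambda>0$,
\[
\sup\ \E\langle\widehat\gamma_{\I,\lambda}-\gamma,\xi_{i_0}\rangle^2\gtrsim N^{\varepsilon}r_N,
\]
where the supremum is over the models satisfying Assumptions \ref{A1}--\ref{A5}.
\end{thm}

\noindent By Corollary \ref{C1}, the minimax rate at this corner is $r_N$ on a nonempty subinterval of $(d,db)$. There the single spline loses a power of $N$.

\section{A planar example}

\noindent Take $d=2$, $m=2$ and $q=1/2$, so that $r_N=N^{-6/7}$. Table 1 gives the exponent $e$ for which $\mathcal R_n(i_0)\asymp N^{-e}$ when $\theta>2$.

\begin{center}
{\small\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
Non-visited site & $e$ & $\theta=4$ & $e=6/7$ for\\ \hline
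inside, away from the corners & $\frac67$ & $\frac67$ & every $\theta$\\ \hline
next to the middle of a side & $\min\big(\frac67,\frac{\theta}{\theta+1}\big)$ & $\frac45$ & $\theta\ge6$\\ \hline
next to a corner & $\min\big(\frac67,\frac{2\theta(\theta+1)}{(\theta+2)(2\theta+1)}\big)$ & $\frac{20}{27}$ & $\theta\ge4+\sqrt{22}$\\ \hline
at distance at least $L$ & $\min\big(\frac67,\frac{\theta}{\theta+2}\big)$ & $\frac23$ & $\theta\ge12$\\ \hline
\end{tabular}}

\medskip
\textbf{Table 1:} Minimax exponents. The last three rows concern sites beyond the grid.
\end{center}

\section*{Conclusion}

\noindent In the class studied here, the extra cost of dependence comes from features that are present at the new site and absent from the sample. Theorem \ref{T1} gives this cost at every site beyond the grid. Three limitations remain. We have not determined the rate at missing sites of the grid that are close to an edge. The penalty $\lambda_N$ depends on $m$ and $q$. Finally, the edge and corner lower bounds are proved for the coefficient $\alpha_{1,\infty}$ of \cite{BDN}, and they may change under stronger mixing conditions.

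\section{Proofs}

\noindent Let $T$ be the positive operator that maps $\mathcal H$ isometrically onto the space with norm $\|\cdot\|_m$. It satisfies $\|T\|\le1$ and fixes $(1,0)$ and $(0,\mathbf 1)$, where $\mathbf 1$ is the constant function. Its $j$-th eigenvalue is of order $j^{-m}$ (see \cite{U}), so $\tr T^2<\infty$. Write $\gamma=Tg$, where $\|g\|\lesssim1$, and put
\[
Z_x=T\xi_x,\quad G_A=T\Xi_AT,\quad Q_A=(I+G_A)^{-1},\quad \Gamma=\E\,\xi_0\otimes\xi_0 .
\]
We write $|u|_Q^2=\langle u,Qu\rangle$, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\preceq$ for the order on self-adjoint operators. Note that $Q_A$ decreases as $A$ grows.

With $V=\lambda+G_A$ we have $\widehat\gamma_{A,\lambda}-\gamma=TV^{-1}(-\lambda g+\sum_{x\in A}\epsilon_xZ_x)$. Let $\E_\epsilon$ denote expectation given all the curves. For any $u\in\mathcal H$ depending only on the curves, Assumption \ref{A4} gives
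\begin{equation}\label{bv}
\E_\epsilon\langle\widehat\gamma_{A,\lambda}-\gamma,u\rangle^2\le\lambda^2\langle Tu,V^{-1}g\rangle^2+\sigma^2|Tu|^2_{V^{-1}} .
\end{equation}
For $\lambda=1$ the right side is $\lesssim|Tu|_{Q_A}^2$.

For disjoint finite sets $A$ and $J$, put
\begin{align*}
D(J|A)&=\log\det(I+G_{A\cup J})-\log\det(I+G_A)\\
&=\log\det\big(I+(\langle Z_x,Q_AZ_y\rangle)_{x,y\in J}\big).
\end{align*}
This is the determinant potential of online regression \cite{AW,V}. It decreases as $A$ grows, and
\begin{equation}\label{det}
D(J|A)\ge\log\Big(1+\sum_{x\in J}|Z_x|^2_{Q_A}\Big).
\end{equation}

\subsection{Useful lemmas}

\begin{lem}\label{L1}
Let $B$ be a random self-adjoint operator determined by the curves at distance at least $u\ge1$ from $x$, with $\|B\|_2\lesssim1$ almost surely. Then
$|\E\langle\xi_x,B\xi_x\rangle-\E\tr(\Gamma B)|\lesssim u^{-\theta}$.
\end{lem}

\noindent\textit{Proof.} For bounded random elements $V,V'$ of a separable Hilbert space, the inequality of Dehling and Philipp \cite{DP} states that
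\[
|\E\langle V,V'\rangle-\langle\E V,\E V'\rangle|\le C\,\alpha(\sigma(V),\sigma(V'))\,\|V\|_\infty\|V'\|_\infty
\]
with a universal $C$. Apply it to $\xi_x\otimes\xi_x$ and $B$ in the space of Hilbert--Schmidt operators. \hfill$\Box$

\begin{lem}\label{L2}
(a) If $0\preceq B\preceq sI$, then $\log\det(I+TBT)\lesssim s^{1/(2m)}$. If also $B\preceq\Xi_A$, then $\tr(Q_ATBT)\lesssim s^{1/(2m)}$.

\noindent(b) If $|A|\le N$, then $\E\tr\big(G_A(\lambda_N+G_A)^{-1}\big)\le\E\log\det(I+G_A/\lambda_N)\lesssim\lambda_N$.
\end{lem}

\noindent\textit{Proof.} (a) The first quantity is at most $\int_0^\infty\log(1+Csu^{-2m})\,du$. If $B\preceq\Xi_A$, then $Q_A\preceq(I+TBT)^{-1}$, and the second bound follows from $y/(1+y)\le\log(1+y)$.

(b) Let $\Pi$ be the projection onto the span of $T(\R\oplus\mathcal L_r)$ and the first $r$ eigenvectors of $T$. By Assumption \ref{A3}, $\E\|(I-\Pi)Z_0\|^2\lesssim r^{-2m-2q}$. Splitting the trace along $\Pi$ gives
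\[
\E\tr\big(G_A(\mu+G_A)^{-1}\big)\lesssim r+Nr^{1-b}/\mu .
\]
For $\mu\le N$, the choice $r=\lceil(N/\mu)^{1/b}\rceil$ makes this $\lesssim(N/\mu)^{1/b}$. For $\mu>N$ the trace is at most $N/\mu\le(N/\mu)^{1/b}$. Integrating against $d\mu/\mu$ over $(\lambda_N,\infty)$ proves the claim. \hfill$\Box$

\medskip
In the next two lemmas $F=W+z$ is any translate of $W$. Both proofs delete a neighborhood of one site, as in \cite{PMT}. The second adapts the leave-one-out analysis of ridge regression in \cite{MR}. Recall that $NL^{-\theta}=L^d$.

\begin{lem}\label{L3}
Let $\Lambda\ge0$ be the least number such that $\Xi_W\preceq256\,\Xi_F+\Lambda I$. Then $\E\Lambda\lesssim L^d\log N$.
\end{lem}

\noindent\textit{Proof.} Put $H=\Xi_W-256\,\Xi_F$. For $x\in W$, let $A_x$ be the set of $y\in W$ for which one of $|y-x|$, $|y-x+z|$, $|y-x-z|$ is less than $L$. This relation is symmetric, and $|A_x|\le\nu:=3(2L+1)^d$. Put
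\[
\Delta_x=\Xi_{A_x}-256\,\Xi_{A_x+z},\qquad H^x=H-\Delta_x,\qquad \delta=25600\,\nu .
\]
Then $H^x$ involves only sites at distance at least $L$ from both $x$ and $x+z$. Moreover,
\begin{equation}\label{small}
\|\Delta_x\|\le\delta/100,\qquad \delta^{-2}\sum_{x\in W}\Delta_x^2\preceq2\cdot10^{-4}\,(\Xi_W+\Xi_F).
\end{equation}

Let $P_j$ and $P_j^x$ be the spectral projections of $H$ and $H^x$ on $(j\delta,\infty)$. We compare them by the argument of Davis and Kahan \cite{DK}. Let $j\ge1$. If $Hu=\mu u$ with $\mu>j\delta$, then $(\mu-H^x)u=\Delta_xu$, so $\|(I-P^x_{j-1})u\|\le\|\Delta_xu\|/\delta$. Hence
\[
\|(I-P^x_{j-1})P_j\|_2\le\|\Delta_xP_j\|_2/\delta .
\]
Exchanging the roles of $H$ and $H^x$ gives
\[
\|(I-P_{j-1})P^x_j\|_2\le\|\Delta_xP_j^x\|_2/\delta\le\|\Delta_xP_{j-1}\|_2/\delta+\tfrac12\|(I-P_{j-1})P_j^x\|_2 .
\]
Thus, whenever $\|\xi\|\le1$,
\begin{equation}\label{dk}
\|P_j\xi\|\le\|P^x_{j-1}\xi\|+\frac{\|\Delta_xP_j\|_2}\delta,\qquad
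\|P^x_j\xi\|\le\|P_{j-1}\xi\|+\frac{2\|\Delta_xP_{j-1}\|_2}\delta .
\end{equation}

Put $f(H)=\sum_{j\ge0}2^jP_j$ and $B=f(H)/(N+\tr f(H))$, and define $B^x$ from $H^x$ in the same way. Both operators have trace at most $1$. The ranks of $P_0$ and $P_0^x$ are at most $N$. By Weyl's inequality, $\operatorname{rank}P_j\le\operatorname{rank}P^x_{j-1}$ and $\operatorname{rank}P^x_j\le\operatorname{rank}P_{j-1}$. The two denominators therefore differ by a factor of at most $2$. Squaring (\ref{dk}) and summing with weights $2^j$, we obtain
\begin{align*}
|\xi_x|_B^2&\le N^{-1}+8|\xi_x|^2_{B^x}+2\delta^{-2}\tr(\Delta_x^2B),\\
|\xi_{x+z}|^2_{B^x}&\le N^{-1}+8|\xi_{x+z}|_B^2+32\delta^{-2}\tr(\Delta_x^2B).
\end{align*}
By Lemma \ref{L1}, $\E|\xi_x|^2_{B^x}\le\E|\xi_{x+z}|^2_{B^x}+CL^{-\theta}$. Summing over $x$ gives
\[
\E\tr(\Xi_WB)\le CL^d+64\,\E\tr(\Xi_FB)+258\,\delta^{-2}\sum_x\E\tr(\Delta_x^2B).
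\]
Since $\tr(HB)\ge0$, we have $\tr(\Xi_FB)\le\tr(\Xi_WB)/256$. By (\ref{small}), the last two terms sum to less than half of the left side. Hence
\[
\E\tr(HB)\le\E\tr(\Xi_WB)\lesssim L^d .
\]

Finally, suppose that $\Lambda\ge2\delta\log_2(4N)$, and put $y=2^{\Lambda/\delta}$. The eigenvalue $\Lambda$ contributes at least $y/2$ to $\tr f(H)$. The eigenvalues in $(0,\Lambda/2]$ contribute at most $2N\sqrt y\le y/2$, and also $N\le y/2$. So $\tr(HB)\ge\Lambda/6$. In all cases $\Lambda\le2\delta\log_2(4N)+6\tr(HB)$, which proves the lemma. \hfill$\Box$

\begin{lem}\label{L4}
Let $S_0=S_{F,L^d}$. Then $\E\tr(TS_0\Gamma S_0T)\lesssim L^{-\theta}$.
\end{lem}

\noindent\textit{Proof.} Put $B=TS_0$. Since $S_0\Xi_FS_0\preceq L^dI$, we have $\sum_{y\in F}\|B\xi_y\|^2\le L^d\tr T^2$. For $x\in F$, let $A_x=\{y\in F:|y-x|<L\}$ and $B^x=TS_{F\setminus A_x,L^d}$. The resolvent identity gives
\[
B^x-B=B\,\Xi_{A_x}(L^d+\Xi_{F\setminus A_x})^{-1},\qquad \|B^x-B\|_2\le L^{-d}\sum_{y\in A_x}\|B\xi_y\| .
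\]
Since $|A_x|\lesssim L^d$, the Cauchy--Schwarz inequality gives $\sum_{x\in F}\|B^x-B\|_2^2\lesssim L^d$. Now replace $B$ by $B^x$, apply Lemma \ref{L1} to $(B^x)^*B^x$, and replace $B^x$ by $B$ again. This yields
\[
\E\tr(B\Gamma B^*)\lesssim\E\|B\xi_x\|^2+\E\|B^x-B\|_2^2+L^{-\theta}.
\]
Average over $x\in F$ and use $|F|\asymp N$. \hfill$\Box$

\subsection{Proof of Theorem \ref{T1}: upper bound}

\noindent Write $\tau=\tau(i_0)$ and $\ell=\lceil L\tau^{-1/\theta}\rceil$. One depth is negative, so (\ref{tau}) implies $\tau\ge L^{-\theta/(\theta+d-1)}$. Also $\theta+d-1>3$ and $n\ge L^2$, because $\theta>d\ge2$. These facts and the definition of $\tau$ give
\begin{gather}
\tau\ge1/L,\qquad L\le\ell\le2L^{4/3},\qquad \ell\le2\tau n,\label{geo1}\\
\prod_{k=1}^d\max(\tau n,a_k)\asymp L^\theta\min(h,\ell)\,\ell^{d-1}.\label{geo2}
\end{gather}

\subsubsection{Reduction}

\noindent We prove that, for every $\kappa\ge L^d\log N$,
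\begin{equation}\label{goal}
N\,\E\langle\widetilde\gamma_\kappa-\gamma,\xi_{i_0}\rangle^2\lesssim\lambda_N+\tau L^d+\kappa^{1/(2m)}\log N .
\end{equation}
This suffices. For $\kappa=L^d\log N$, the last term is $\lesssim L^{d-1}\le\tau L^d$. For $\kappa=\sqrt N$, which exceeds $L^d\log N$ for large $n$, it is $\lesssim\lambda_N$ when $q<m-1$.

Apply Jensen's inequality to the average (\ref{est}), and apply (\ref{bv}) to each of the two splines. The resulting bound depends only on the curves. By stationarity, we may translate all sites by $x-i_0$ in the term indexed by $x$. The target becomes $x$, the grid becomes $\I_x=\I-i_0+x$, and $F_x$ becomes
\[
F=W+o-i_0,
\]
which no longer depends on $x$. We have $F\subset\I_x$, and $F$ is at distance at least $n/4$ from $W$. With $S=S_{F,\kappa}$, $V=\lambda_N+G_F$ and $u_x=T(I-S)\xi_x$, the left side of (\ref{goal}) is
\begin{equation}\label{split}
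\lesssim\ \E\sum_{x\in W}\Big(\lambda_N^2\langle u_x,V^{-1}g\rangle^2+|u_x|^2_{V^{-1}}\Big)+\E\sum_{x\in W}|TS\xi_x|^2_{Q_{\I_x}} .
\end{equation}

The operator $B=\kappa(I-S)^2$ satisfies $B\preceq\Xi_F$ and $B\preceq\kappa I$. With $\Lambda$ as in Lemma \ref{L3},
\[
\sum_{x\in W}u_x\otimes u_x\preceq256\,G_F+(\Lambda/\kappa)\,TBT .
\]
By Lemma \ref{L2}(a), the first sum in (\ref{split}) is therefore
\[
\lesssim(1+\Lambda/\kappa)\lambda_N+\tr(G_FV^{-1})+(\Lambda/\kappa)\kappa^{1/(2m)} .
\]
Its expectation is $\lesssim\lambda_N+\kappa^{1/(2m)}$, by Lemmas \ref{L2}(b) and \ref{L3}.

Put $K=256+\Lambda/L^d$. Then
\begin{equation}\label{K}
\Xi_W\preceq K(L^d+\Xi_F),\qquad \E K\lesssim\log N .
\end{equation}
In the second sum of (\ref{split}), write $S=S_0+(S-S_0)$. The operator $B'=(S-S_0)^2(L^d+\Xi_F)$ is a function of $\Xi_F$ whose value at $y$ is at most $\kappa^2y/(\kappa+y)^2\le\min(y,\kappa)$. Hence (\ref{K}) and Lemma \ref{L2}(a) give
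\[
\E\sum_{x\in W}|T(S-S_0)\xi_x|^2_{Q_{\I_x}}\le\E\big[K\tr(Q_FTB'T)\big]\lesssim\kappa^{1/(2m)}\log N .
\]
The next lemma completes the proof of (\ref{goal}).

\subsubsection{The boundary estimate}

\begin{lem}\label{L5}
Let $U_x=TS_0\xi_x$ and $v_x=|U_x|^2_{Q_{\I_x}}$. Then $\E\sum_{x\in W}v_x\lesssim\tau L^d$.
\end{lem}

\noindent\textit{Proof.} We have $v_x\le\|U_x\|^2\le1$. Lemmas \ref{L1} and \ref{L4} give $\E\|U_x\|^2\lesssim L^{-\theta}$, which settles the case $\tau=1$. Assume from now on that $\tau<1$, so that $h<L\le\ell$.

Reflect and permute the coordinates so that $i_{0,k}\le(n+1)/2$ for all $k$ and $a_1=-h$. For $x,y\in W$, say that $y$ is \emph{visible} from $x$ if $y\in\I_x$. This holds exactly when $y_k-x_k\ge-a_k$ for all $k$.

\medskip
\noindent\textit{Step 1: a partition of $W$.} Use the sheared coordinates $s=x_1$ and $z_k=x_k-x_1$ for $k\ge2$. Let $w_k$ be the least multiple of $\ell$ that is at least $\max(\tau n,a_k)$. By (\ref{geo1}), $w_k\asymp\max(\tau n,a_k)$.

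Divide $W$ into \emph{tubes} according to the values of $\lfloor z_k/w_k\rfloor$, $k\ge2$. Divide each tube into \emph{slabs}, indexed by $j=\lfloor s/w_1\rfloor$. Divide each slab into \emph{cells} according to the values of $\lfloor s/\ell\rfloor$ and $\lfloor z_k/\ell\rfloor$. Color each cell by the parities of these $d$ integers. Distinct cells of one color are at distance at least $\ell/2$ from each other. By (\ref{geo2}), the number of tubes is
\begin{equation}\label{tubes}
\lesssim\prod_{k\ge2}\frac n{w_k}\asymp\frac{\tau L^d}{h\ell^{d-1}} .
\end{equation}

Fix a tube. Let $P_j$ be the union of $F$ and the slabs of this tube with index at least $j+4$. If $x$ is in slab $j$, then $P_j\subset\I_x$. Indeed, for $y\in P_j\cap W$ and each $k$,
\[
y_k-x_k>3w_1-w_k\ge2w_1-\max(w_1,a_k)\ge-a_k,
\]
because $w_1\ge h$.

Order the cells of each color in the tube by decreasing slab index, breaking ties arbitrarily. For a cell $\cc$ in slab $j$, let $E_\cc$ be the union of the earlier cells of its color, and put $A_\cc=P_j\cup E_\cc$. Then $P_j\subset A_\cc\subset P_{j-4}$, and $A_\cc$ is at distance at least $\ell/2$ from $\cc$. The set $A_\cc$ may contain invisible sites. For $x\in\cc$, we measure their effect by
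\[
e_x=|U_x|^2_{Q_{P_j}}-|U_x|^2_{Q_{A_\cc}}\ge0 .
\]

\medskip
\noindent\textit{Step 2: the invisible sites.} Apply Lemma \ref{L1} to $S_0T(Q_{P_j}-Q_{A_\cc})TS_0$, and use $Q_{A_\cc}\succeq Q_{P_{j-4}}$. This gives
\[
\E e_x\le\E\tr\big(TS_0\Gamma S_0T\,(Q_{P_j}-Q_{P_{j-4}})\big)+C\ell^{-\theta}.
\]
In each tube the sum $\sum_j(Q_{P_j}-Q_{P_{j-4}})$ telescopes and is at most $4I$. A slab has at most $\prod_kw_k$ sites. Lemma \ref{L4} therefore gives
\begin{equation}\label{ex}
\E\sum_{x\in W}e_x\lesssim n^{d-1}w_1L^{-\theta}+N\ell^{-\theta}\lesssim\tau L^d .
\end{equation}

Steps 3 and 4 hold for every realization of the curves. They concern the cells of one color in one tube.

\medskip
\noindent\textit{Step 3: large values of $v_x$.} Let $\omega$ be a power of $2$ with $2\le\omega\le L/5$, and put
\[
\mathcal B_\omega=\{x:\ \omega^{-d}<v_x\le2^d\omega^{-d},\quad e_x\le\omega^{-d}/24\}.
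\]
Since $(I-S_0)^2\preceq L^{-d}\Xi_F$, we have $|Z_x-U_x|^2_{Q_F}\le L^{-d}\le\omega^{-d}/24$. For $x\in\mathcal B_\omega\cap\cc$, with $\cc$ in slab $j$, it follows that
\begin{equation}\label{level}
|Z_x|^2_{Q_{\I_x}}\ge\frac{\omega^{-d}}2,\qquad |Z_x|^2_{Q_{P_j}-Q_{A_\cc}}\le\frac{\omega^{-d}}6 .
\end{equation}

Cut each cell into blocks of side $\omega$ in the sheared coordinates, allowing incomplete blocks at its border. Call a \emph{chain} the union of the blocks of a cell that have the same $z$-position and whose $s$-indices agree modulo $2+\lceil h/\omega\rceil$. A cell has $\lesssim h(\ell/\omega)^{d-1}$ chains. Order the blocks of a chain by decreasing $s$. If $y$ is in an earlier block than $x$, then $s(y)-s(x)>h+\omega$ and $|z_k(y)-z_k(x)|<\omega$. So $y$ is visible from $x$.

Let $J_\cc$ be a largest intersection of $\mathcal B_\omega$ with a chain of $\cc$. Write $J_\cc=J_1\cup J_2\cup\cdots$ according to the blocks, so that $|J_i|\le\omega^d$. By visibility, (\ref{det}) and (\ref{level}),
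\begin{align*}
D(J_\cc|P_j)&=\sum_iD(J_i\,|\,P_j\cup J_1\cup\dots\cup J_{i-1})\\
&\ge\sum_i\log\Big(1+\frac{|J_i|}{2\omega^d}\Big)\ge\frac{|J_\cc|}{3\omega^d}.
\end{align*}
For positive semidefinite matrices, $\log\det(I+B+B')\le\log\det(I+B)+\tr B'$. Applied to the Gram matrices, this inequality and (\ref{level}) give
\[
D(J_\cc|P_j)\le D(J_\cc|A_\cc)+\frac{|J_\cc|}{6\omega^d}.
\]
Let $J=\bigcup_\cc J_\cc$. Each $A_\cc$ contains all the earlier sets $J_{\cc'}$. Summing over the cells and using Lemma \ref{L2}(a), we get
\[
\frac{|J|}{6\omega^d}\le\sum_\cc D(J_\cc|A_\cc)\le\log\det(I+G_J)\lesssim|J|^{1/(2m)}\le|J|^{1/4}.
\]
Thus $|J|\lesssim\omega^{4d/3}$, and
\[
\sum_{x\in\mathcal B_\omega}v_x\lesssim\omega^{-d}\,h(\ell/\omega)^{d-1}|J|\lesssim h\ell^{d-1}\omega^{1-2d/3}.
\]
Since $d\ge2$, this is summable over the powers of $2$. A site with $v_x>(10/L)^d$ that belongs to no $\mathcal B_\omega$ satisfies $v_x\lesssim e_x$. Hence the sites with $v_x>(10/L)^d$ contribute $\lesssim h\ell^{d-1}+\sum e_x$.

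\medskip
\noindent\textit{Step 4: small values of $v_x$.} Put $G'_A=(2K)^{-1}\sum_{x\in A}U_x\otimes U_x$. We have $U_x=Z_x-T(I-S_0)\xi_x$, and (\ref{K}) gives $(I-S_0)\Xi_W(I-S_0)\preceq K\Xi_F$. Hence
\[
G'_{E_\cc}\preceq G_{E_\cc}+G_F\preceq G_{A_\cc}.
\]
With $y_\cc=\tr\big((I+G'_{E_\cc})^{-1}G'_\cc\big)$, it follows that $\sum_{x\in\cc}|U_x|^2_{Q_{A_\cc}}\le2Ky_\cc$.

By (\ref{K}) we also have $S_0\Xi_WS_0\preceq KL^dI$. Apply (\ref{det}) to the vectors $U_x/\sqrt{2K}$, and then Lemma \ref{L2}(a). This gives
\[
\sum_\cc\log(1+y_\cc)\le\log\det(I+G'_W)\lesssim L^{d/4}.
\]
For $x\in\cc$ we have $v_x\le e_x+|U_x|^2_{Q_{A_\cc}}$. The sites with $v_x\le(10/L)^d$ therefore contribute at most $\sum e_x$ plus
\[
\sum_\cc\min\big((10\ell/L)^d,\ 2Ky_\cc\big)\lesssim\big((\ell/L)^d+K\big)L^{d/4}.
\]
By (\ref{geo1}) and (\ref{K}), the expectation of the right side is $\lesssim\ell^{d-1}$. Here we use $\ell\lesssim L^{4/3}\le L^{3d/4}$ and $L^{d/4}\log N\lesssim L^{d-1}$.

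Sum the bounds of Steps 3 and 4 over the $2^d$ colors and over the tubes. The lemma follows from (\ref{tubes}) and (\ref{ex}). \hfill$\Box$

\subsection{Proof of Theorem \ref{T1}: lower bound}\label{lower}

\noindent In this subsection the errors are independent $\mathcal N(0,\sigma^2)$ variables and $\beta_0=0$.

\medskip
\noindent\textit{The term $r_N$.} This part is classical \cite{CKS,CY}. Let $\varphi_j$ be the orthonormal eigenfunctions of $T$ in $L^2([0,1])$. For an integer $r$, take independent curves that are uniform on
\begin{equation}\label{iid}
\{\pm a\varphi_j:\ r<j\le2r\},\qquad a^2=\min(M^2,C_0)\,r^{-2q}.
\end{equation}
They satisfy Assumptions \ref{A2}, \ref{A3} and \ref{A5}. Let $r=\lceil\lambda_N\rceil$, and consider the slopes $u\sum_{r<j\le2r}\pm\varphi_j$ with $u^2=c_1r^{-2m-1}$. For small $c_1$ they satisfy Assumption \ref{A1}. Two slopes that differ in one sign give Kullback divergence at most $2Na^2u^2/(r\sigma^2)$, which is at most $1/2$ for small $c_1$. Assouad's lemma \cite{T} gives $\mathcal R_n(i_0)\gtrsim a^2u^2\asymp r_N$, at every site $i_0$.

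\medskip
\noindent\textit{The term $\tau L^{-\theta}$: construction.} Orient the coordinates as in Lemma \ref{L5}. Let $p=c_0L^{-\theta}$ with $c_0$ small. Consider the two shapes
\[
\Phi_1=\{0,\dots,\min(h,\ell)-1\}\times\{0,\dots,\ell-1\}^{d-1},\qquad \Phi_2=\{0,\dots,\lceil L\rceil-1\}^d .
\]
For $i=1,2$, select each translate of $\Phi_i$ independently with probability $1-(1-p)^{1/|\Phi_i|}$. Let $\mathcal A_i$ be the union of the selected translates. Then $\p(x\in\mathcal A_i)=p$.

Now put $w_k=\max(\tau n,a_k)$ and $\nu_k=\tau/(4dw_k)$. With $\zeta$ uniform on $[0,1)$, define the random layer
\[
\mathcal D=\{x\in\Z^d:\ (\zeta+\langle\nu,x\rangle)\bmod1\in[0,\tau/4)\}.
\]
Take $\mathcal A_1$, $\mathcal A_2$ and $\zeta$ independent. Call $x$ \emph{marked} if $x\in(\mathcal D\cap\mathcal A_1)\cup(\mathcal A_2\setminus\mathcal D)$. Set $X_x=M\mathbf 1$ at marked sites and $X_x=0$ elsewhere. This field satisfies Assumptions \ref{A2} and \ref{A3}.

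\medskip
\noindent\textit{Mixing.} Let $B$ be an event determined by the curves at distance at least $u$ from $x$. Its covariance with the event that $x$ is marked equals
\[
\E\big[1_{\mathcal D}(x)(1_{\mathcal A_1}(x)-p)1_B\big]+\E\big[1_{\mathcal D^c}(x)(1_{\mathcal A_2}(x)-p)1_B\big].
\]
This covariance is always at most $p$ in absolute value. For $u>\lceil L\rceil$ the second term vanishes, and the first is at most $\tau p\le2^\theta c_0\ell^{-\theta}$ in absolute value. For $u>\ell$ both terms vanish. Hence $\alpha_{1,\infty}(u)\le2^\theta c_0u^{-\theta}$ for all $u\ge1$, and Assumption \ref{A5} holds for small $c_0$.

\medskip
\noindent\textit{The part of the layer inside the grid.} There is a deterministic box $\mathcal K\subset\I$, with sides $\lesssim w_k$, such that
\begin{equation}\label{cap}
i_0\in\mathcal D\quad\Longrightarrow\quad\mathcal D\cap\I\subset\mathcal K .
\end{equation}
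For $\tau=1$ take $\mathcal K=\I$. For $\tau<1$ we have $h<n$, so every $y\in\I-i_0$ satisfies $-w_k\le y_k\le2n$. Thus $-\tau/(4d)\le\nu_ky_k\le1/(2d)$ and $\langle\nu,y\rangle\in[-\tau/4,1/2]$. If both $i_0$ and $i_0+y$ lie in $\mathcal D$, this forces $\langle\nu,y\rangle<\tau/4$. Therefore $y_k<2dw_k$ for all $k$, which proves (\ref{cap}).

\medskip
\noindent\textit{An unseen feature.} Consider the following four events:
\begin{itemize}
\item $i_0\in\mathcal D$;
\item $i_0\in\mathcal A_1$;
\item $\mathcal A_1\cap\mathcal K=\emptyset$;
\item $\mathcal A_2\cap\I=\emptyset$.
\end{itemize}
They are independent, because no translate of $\Phi_1$ meets both $\{i_0\}$ and $\I$. By (\ref{geo1}) and (\ref{geo2}), the number of translates of $\Phi_1$ that meet $\mathcal K$ is $\lesssim\prod_kw_k\asymp L^\theta|\Phi_1|$. The number of translates of $\Phi_2$ that meet $\I$ is $\lesssim N\le L^\theta|\Phi_2|$. So the four events occur together with probability at least
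\[
\frac\tau4\,p\,(1-p)^{CL^\theta}\gtrsim\tau L^{-\theta}.
\]
When they do, $i_0$ is marked and no site of $\I$ is marked. The data are then the same for $\beta=R\mathbf 1$ and $\beta=-R\mathbf 1$, while $Y^*_{i_0}=\pm RM$. Hence $\mathcal R_n(i_0)\gtrsim\tau L^{-\theta}$, and Theorem \ref{T1} is proved. \hfill$\Box$

\medskip
In the setting of Corollary \ref{C1}, the product in (\ref{tau}) is of order $\tau^c$. Thus $\tau\asymp\min(1,h/L)^{\theta/(c\theta+d-1)}$, and the corollary follows by comparing exponents.

\subsection{Proof of Theorem \ref{T2}}

\noindent The lower bound was proved in Section \ref{lower}. For the upper bound we use the standard device of averaging a sequential procedure over shifts; compare \cite{HJW}.

Orient the coordinates so that $i_{0,k}\le(n+1)/2$ for all $k$ and $a_k\ge\eta n$ for $k\ge2$. Let $W'$ be a cube of side $\lfloor\eta n\rfloor$. For $x\in W'$, let $A_x$ be the set of sites of $W'$ that come after $x$ in lexicographic order. Then $A_x+i_0-x\subset\I\setminus\{i_0\}$. We predict by the average over $x\in W'$ of $\langle\widehat\gamma_{A_x+i_0-x,\lambda_N},\xi_{i_0}\rangle$.

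Put $V_x=\lambda_N+G_{A_x}$. By Jensen's inequality, (\ref{bv}) and stationarity, the risk is at most
\[
\frac1{|W'|}\,\E\sum_{x\in W'}\Big(\lambda_N^2\langle Z_x,V_x^{-1}g\rangle^2+\sigma^2|Z_x|^2_{V_x^{-1}}\Big).
\]
Since $|Z_x|^2_{V_x^{-1}}\le1$, the Sherman--Morrison formula gives
\[
\langle Z_x,V_x^{-1}g\rangle^2\le2\big\langle g,\big(V_x^{-1}-(V_x+Z_x\otimes Z_x)^{-1}\big)g\big\rangle .
\]
The bias terms therefore telescope, and their sum is at most $2\lambda_N\|g\|^2$. Similarly,
\[
\sum_x|Z_x|^2_{V_x^{-1}}\le2\sum_x\log\big(1+|Z_x|^2_{V_x^{-1}}\big)=2\log\det(I+G_{W'}/\lambda_N).
\]
Lemma \ref{L2}(b), which does not use mixing, completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{T3}}

\noindent Since $\theta<db$, the ratio $L^d/\lambda_N$ is a positive power of $N$. Let $\lambda'=\lambda_NN^{-\delta}$, with $\delta>0$ small and fixed. We take the Gaussian noise of Section \ref{lower}.

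\medskip
\noindent\textit{Case $\lambda\le\lambda'$.} Use the curves (\ref{iid}) with $r=\lceil(N/\lambda')^{1/b}\rceil$. We work in the range of $\Sigma=T\Gamma T$, which has dimension $r+1$. There $N\Sigma\succeq c_2\lambda'I$ for a constant $c_2>0$, and $\|\Sigma^{-1/2}Z_x\|^2=r+1$. By independence,
\[
\E\|N^{-1}\Sigma^{-1/2}G_\I\Sigma^{-1/2}-I\|_2^2\le(r+1)^2/N\longrightarrow0 .
\]
So $N\Sigma/2\preceq G_\I\preceq2N\Sigma$ with probability at least $1/2$. On this event, the variance of the prediction, averaged over the independent curve $X_{i_0}$, is
\[
\sigma^2\tr\big(\Sigma\,G_\I(\lambda+G_\I)^{-2}\big)\gtrsim\tr(\Sigma\,G_\I^{-1})\gtrsim r/N\ge N^{\delta/b}r_N .
\]

\medskip
\noindent\textit{Case $\lambda>\lambda'$.} Use the marked field of Section \ref{lower}, with $\Phi_1=\{0\}$ and with $\tau$ replaced by $\tau'=(\lambda'/L^d)^{1/d}<1$. Its mixing coefficient is at most $p$ and vanishes for $u>\lceil L\rceil$, so Assumption \ref{A5} holds. The proof of (\ref{cap}) is unchanged, and now
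\[
\E|\mathcal A_1\cap\mathcal K|\lesssim p(\tau'n)^d\lesssim\lambda'.
\]
By Markov's inequality and independence, with probability $\gtrsim\tau'p$ the site $i_0$ is marked and the number $k$ of marked sites in $\I$ satisfies $k\lesssim\lambda'$.

Take $\beta_0=0$ and $\beta=R\mathbf 1$. The spline lies in the plane spanned by $(1,0)$ and $(0,\mathbf 1)$. In this plane $T=I$ and
\[
\lambda+G_\I=\lambda I+\frac1{1+M^2}\begin{pmatrix}N&kM\\ kM&kM^2\end{pmatrix}.
\]
Inverting this matrix shows that, on the event above, the conditional bias has absolute value
\[
\lambda\langle\xi_{i_0},(\lambda+G_\I)^{-1}\gamma\rangle\ge RM\Big(1-\frac kN\Big)\frac{\lambda}{\lambda+k}\gtrsim1 .
\]
The risk is therefore
\[
\gtrsim\tau'L^{-\theta}=r_N\,(L^d/\lambda_N)^{1-1/d}N^{-\delta/d}.
\]
For small $\delta$, this exceeds $r_N$ by a positive power of $N$. \hfill$\Box$

\end{document}
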